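\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{A Constant-factor Coding Theorem for Linear-Quadratic-Gaussian Control over Memoryless Channels with Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Linear Quadratic Gaussian (LQG) control of a fully observed, time-invariant plant with nonsingular process noise, where the sensor reaches the controller over a memoryless channel. A control cost $\gamma$ is known to require a capacity of at least the minimum directed information $\cR(\gamma)$. We prove that, with shared randomness, $\gamma$ is attainable whenever the cutoff rate of the channel exceeds $\kappa\cR(\gamma)$. The constant $\kappa$ is large, but it does not depend on the plant, its dimension, the cost, or the channel. The encoder sees neither the channel outputs nor the control inputs. Up to $\kappa$, no figure of merit that works for all plants can exceed the cutoff rate. For binary-input and Gaussian channels, the result holds with Shannon capacity in place of the cutoff rate. Shannon capacity suffices with a factor tending to one when the channel is used many times per step and no single mode takes an appreciable share of the rate. Finally, over a noiseless channel that may be left idle, the minimum prefix-free bitrate is at most $4\ln 2\approx2.78$ times the directed information bound, without shared randomness. This factor cannot be reduced below $\pi\ln 2\approx 2.18$.
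\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper gives conditions under which a communication channel is good enough to attain a prescribed LQG control performance. Cuvelier, Tanaka, and Heath \cite{CTH} showed that the minimum directed information (DI) from the state to the control input, denoted $\cR(\gamma)$, lower bounds the bitrate of prefix-free feedback, even if the encoder and decoder share randomness. They also pointed out that the bound can be compared with a suitable notion of capacity in order to rule out a noisy channel. This leaves two questions. Which notion of capacity is suitable? And can the comparison ever certify that a channel is \emph{sufficient}?

We answer both up to an absolute constant factor. The figure of merit is the cutoff rate, and every memoryless channel whose cutoff rate exceeds a fixed multiple of $\cR(\gamma)$ is sufficient. We keep the information pattern of \cite{CTH}, in which the encoder observes only the state and the shared randomness.

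There are three obstacles. An unstable plant amplifies decoding errors, and the encoder cannot see them. A weak channel needs many steps to convey one bit reliably, by which time the state may have changed completely. Finally, the cost must be at most $\gamma$ itself. At low rates $\gamma$ may lie barely below the open-loop cost, so a guarantee of $(1+\epsilon)\gamma$ could be met without communicating at all.

\subsection{Literature Review}
For noiseless channels, the DI bound originates in \cite{Silva} and was reduced to a log-determinant program in \cite{SDP}. It is achievable up to additive gaps \cite{Silva,TanakaISIT,KH,TI}. Recently, \cite{Atay} obtained an asymptotic gap of $\log_2(\cR+3.4)+2$ bits (with $\cR$ in bits), even for nonlinear plants. For prefix-free codes, these gaps are all at least one bit per step. They do not determine the order of the bitrate when $\cR(\gamma)$ is small, as it is under fast sampling.

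For noisy channels, \cite{TSM} established the converse and showed that it is tight when the plant and channel are matched. Sahai and Mitter \cite{SM} showed that Shannon capacity does not decide moment stabilizability. They gave conditions in terms of anytime reliability for scalar plants with bounded disturbances, including schemes without explicit channel feedback. The rate-distortion bound for unstable sources is approached in \cite{SM2} by allowing a long delay. Control over Gaussian channels is treated in \cite{Khina}. The authors of \cite{Han} study finite estimation error over vector Gaussian channels with feedback, and note that achievability at a prescribed distortion is poorly understood. We know of no earlier condition that guarantees a prescribed cost for general plants and channels and is within a universal factor of a converse.

Our constructions use several known ideas. The digital layer combines the Poisson functional representation \cite{LEG}, which \cite{Atay} applied stage by stage to control, with Poisson matching \cite{LA}, random tree codes \cite{SM}, and Gallager's bounding method \cite{Gallager}. The analog layer uses random Fourier features \cite{RR} and Bussgang's decomposition \cite{Bussgang}. As in \cite{KZ}, a periodic modulation lets the decoder remove a prediction that the encoder does not know. The converse is in the spirit of \cite{SM,TZI}. The noiseless scheme sends signs of innovations \cite{SOI}, uses log-concavity as in \cite{KNSH}, and is scheduled by a virtual queue \cite{Neely}.

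\subsection{Our contributions}
For the plants of Section \ref{sec:model}, we prove the following.
\begin{enumerate}
\item With shared randomness, a cutoff rate above $\kappa\cR(\gamma)$ suffices to attain the cost $\gamma$. This condition is best possible up to the absolute constant $\kappa$ (Theorem \ref{thm:main}). For binary-input and Gaussian channels it matches the converse, up to a constant factor, for each individual plant (Corollary \ref{cor}).
\item With shared randomness and many channel uses per step, rates up to Shannon capacity can be used if the rate is spread over many modes. The relative excess cost is exponentially small (Theorem \ref{thm:shannon}).
\item When idle steps are allowed, the lower bound of \cite{CTH} is tight to within a factor $4\ln2$ at all rates and under both of its prefix constraints. The best such factor is at least $\pi\ln 2$ (Theorem \ref{thm:prefix}).
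\end{enumerate}

\subsection{Notation}
Random scalars and vectors are in boldface, and $\bm x^t=(\bm x_0,\dots,\bm x_t)$. We write $\|x\|_\Phi^2=x^\T\Phi x$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Entropy, differential entropy, and mutual information are $H$, $h$, and $I$. Information is measured in nats and codeword lengths in bits. The letter $c$ denotes a positive absolute constant that may change from line to line.

\section{System Model and Problem Formulation}\label{sec:model}
The plant has state $\bm x_t\in\mathbb R^m$ and dynamics
\begin{equation}
\bm x_{t+1}=A\bm x_t+B\bm u_t+\bm w_t .
\end{equation}
The $\bm w_t\sim\mathcal N(0,W)$ are IID with $W\succ0$, and are independent of $\bm x_0\sim\mathcal N(0,X_0)$. The control cost is
\begin{equation*}
J=\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\E[\|\bm x_{t+1}\|_Q^2+\|\bm u_t\|_R^2].
\end{equation*}
We assume that $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q)$ is detectable.

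The encoder and decoder causally share an exogenous IID sequence $\{\bm d_t\}$, whose law we may choose. The encoder draws a channel input $\bm a_t$ given $(\bm x^t,\bm d^t,\bm a^{t-1})$. The channel is memoryless, has standard Borel alphabets, and produces $\bm b_t$ with density $p(b|\bm a_t)$ with respect to a fixed $\sigma$-finite measure. The decoder draws $\bm u_t$ given $(\bm b^t,\bm d^t,\bm u^{t-1})$. We call $\gamma$ \emph{attainable} if some such policies give $J\le\gamma$.

For an input distribution $\mu$, let $I(\mu)$ be the mutual information across the channel. The \emph{cutoff rate} is
\begin{equation}
\cE(\mu)=-\ln\int\Big(\int\sqrt{p(b|a)}\,\mu(da)\Big)^2db .
\end{equation}
Let $\cE^*=\sup_\mu\cE(\mu)$, and let $\mathcal C$ be the Shannon capacity. Several uses per step form a product channel, and both $I$ and $\cE$ add under product inputs.

Let $S$ be the stabilizing solution of the control Riccati equation. Put $K=-(B^\T SB+R)^{-1}B^\T SA$, $\Theta=K^\T(B^\T SB+R)K$, and $\gamma_0=\Tr(SW)$. We always take $\gamma>\gamma_0$. Our controllers have the form $\bm u_t=K\hat{\bm x}_t$, for which completing the square gives
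\begin{equation}\label{eq:cost}
J\le\gamma_0+\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\E\|\bm x_t-\hat{\bm x}_t\|_\Theta^2 .
\end{equation}

For $P\succ0$, write $P_+=APA^\T+W$ and
\begin{equation*}
r(P)=\tfrac12\ln\frac{\det P_+}{\det P}=\tfrac12\ln\frac{\det(P^{-1}+A^\T W^{-1}A)}{\det W^{-1}}.
\end{equation*}
Call $P$ \emph{feasible} if $P\preceq P_+$. By \cite{SDP}, $r(\cdot)$ is convex and the minimum DI is
\begin{equation}
\cR(\gamma)=\inf\{r(P):P\text{ feasible},\ \gamma_0+\Tr(\Theta P)\le\gamma\}.
\end{equation}
It is known that $\gamma$ is attainable only if $\mathcal C\ge\cR(\gamma)$; see \cite{TSM}, and \cite[Lemma 3]{CTH} for the data processing step with shared randomness.

For feasible $P$, let $s(P)$ be the largest eigenvalue of $P^{-1}P_+$. Thus $\frac12\ln s(P)\le r(P)$ is the largest rate spent on one mode. Define the prediction covariances $P^{(0)}=P$ and $P^{(l+1)}=(P^{(l)})_+$. By induction,
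\begin{equation}\label{eq:growth}
P^{(l)}\preceq s(P)^lP .
\end{equation}
For a weight $\Phi\succeq0$, the cost of losing the last $l$ measurements is
\begin{align}
G_\Phi(l)&=\Tr(\Phi(P^{(l)}-P))\nonumber\\
&=\sum_{j=0}^{l-1}\Tr\big(\Phi A^j(P_+-P)(A^j)^\T\big).\label{eq:G}
\end{align}

\section{Achievability bounds}
\subsection{Memoryless channels}
\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ such that the following hold for every channel of Section \ref{sec:model}.

(a) For every plant and every $\gamma>\gamma_0$, if
\begin{equation}\label{eq:main}
\cE(\mu)>\kappa\,\cR(\gamma),
\end{equation}
then $\gamma$ is attainable, with $\sup_t\E\|\bm x_t\|^2<\infty$ and $\bm a_t\sim\mu$ for all $t$.

(b) For every $\rho>\cE^*$ there are a scalar plant and a $\gamma$ with $\cR(\gamma)<\rho$ for which no finite cost is attainable, even with noiseless channel feedback.
\end{theorem}

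Since $\bm a_t\sim\mu$, part (a) also covers average input constraints.

\begin{corollary}\label{cor}
If the channel has $q$ inputs, $\gamma$ is attainable whenever $\mathcal C>4\kappa(2+\ln 2q)\cR(\gamma)$. For a vector additive Gaussian channel with an average power constraint, $\mathcal C>2\kappa\cR(\gamma)$ suffices. With $n$ uses per step, $\mathcal C$ may be replaced by $n\mathcal C$.
\end{corollary}

\begin{theorem}\label{thm:shannon}
Fix a channel, an input distribution with $0<I(\mu)<\infty$, and $\epsilon\in(0,1)$. There are $\delta>0$ and $n_0$, depending only on these, with the following property. Let the channel be used $n\ge n_0$ times per step. For every plant and every feasible $P$ with
\begin{equation*}
r(P)\le(1-\epsilon)nI(\mu)\quad\text{and}\quad \ln s(P)\le\delta n,
\end{equation*}
the cost $\gamma_0+(1+e^{-\delta n})\Tr(\Theta P)$ is attainable.
\end{theorem}

Theorem \ref{thm:main}(a) follows from four lemmas. Lemma \ref{lem:kkt} shows that doubling the rate creates a margin in the cost, and measures lost measurements in units of that margin. Lemma \ref{lem:conv} is a form of the DI lower bound. We use it within the achievability proof, to limit the correlation between decoding failures and the estimation error. Lemmas \ref{lem:digital} and \ref{lem:analog} analyze the two layers of the code.

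\begin{lemma}\label{lem:kkt}
Let $\cR(\gamma)<r_0\le r$. There are $\Phi\succ\Theta$, $\lambda>0$, $\Lambda\succeq0$, and a feasible $P$ with $r(P)=r$ such that
\begin{gather}
\gamma_0+\Tr(\Phi P)+2\lambda(r-r_0)<\gamma,\label{eq:margin}\\
G_\Phi(l)\le2\lambda r\,e^{2rl}\quad\text{for all }l\ge1,\label{eq:Gbound}
\end{gather}
and, for all $X\succ0$,
\begin{multline}\label{eq:lagr}
\Tr(\Phi X)+2\lambda r(X)+\Tr(\Lambda(X-X_+))\\ \ge\Tr(\Phi P)+2\lambda r .
\end{multline}
The matrices $M=\lambda P^{-1}-\Lambda$ and $N=\lambda P_+^{-1}-\Lambda$ are positive definite and satisfy
\begin{equation}\label{eq:MN}
M=\Phi+A^\T NA .
\end{equation}
In suitable coordinates, $P=I$, $P_+=\mathrm{diag}(s_i)$, $M$ is diagonal, $N=MP_+^{-1}$, and $M_{ii}=\lambda$ whenever $s_i>1$.
\end{lemma}
\begin{proof}
Take a feasible $P_0$ with $r(P_0)<r_0$ and $\gamma_0+\Tr(\Theta P_0)\le\gamma$. After shrinking $P_0$ by a factor close to one, we have $P_0\prec(P_0)_+$, $r(P_0)<r_0$, and $\gamma_0+\Tr(\Phi P_0)<\gamma$, where $\Phi=\Theta+\epsilon I$ and $\epsilon>0$ is small.

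Minimize $\Tr(\Phi P)$ over feasible $P$ with $r(P)\le r$. A minimizer exists because $\Phi\succ0$ and $\det P\ge e^{-2r}\det W$. The problem is convex and $P_0$ is strictly feasible. Hence there are multipliers $\lambda\ge0$ and $\Lambda\succeq0$ for which $\Lambda(P_+-P)=0$, $\lambda(r(P)-r)=0$, and (\ref{eq:lagr}) holds with equality at $X=P$. Setting the gradient at $P$ to zero gives (\ref{eq:MN}). Taking $X=P_0$ gives (\ref{eq:margin}).

Choose coordinates with $P=I$ and $P_+$ diagonal. Then $\Lambda$ is supported on the eigenspace where $s_i=1$, and we may diagonalize it there. This gives the stated forms of $M$ and $N$. With $F=P_+^{-1}$ we have $N=FMF+\lambda(F-F^2)$, so
\begin{equation*}
M-(FA)^\T M(FA)\succeq\Phi\succ0 .
\end{equation*}
The matrix $FA$ is a strict contraction, since $FAA^\T F\prec F\preceq I$. Therefore $M\succ0$. As $M\preceq\lambda I$, it follows that $\lambda>0$ and $r(P)=r$.

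Let $s=s(P)$. Since $M\preceq sN$, (\ref{eq:MN}) and induction give $\sum_{j<l}(A^j)^\T\Phi A^j\preceq s^{l-1}M$. Also,
\begin{equation*}
\Tr(M(P_+-P))=\lambda\sum_i(s_i-1)\le\lambda s\sum_i\ln s_i=2\lambda rs.
\end{equation*}
Together with $s\le e^{2r}$, these prove (\ref{eq:Gbound}).
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\bm\xi_{t+1}=A\bm\xi_t+\bm w_t$, and let $\{\cG_t\}$ be a filtration such that $\bm w_t$ is independent of $(\bm\xi^t,\cG_t)$. Suppose that the matrices $P_t=\E[\mathrm{Cov}(\bm\xi_t|\cG_t)]$ are bounded. Suppose also that the $I_t=I(\bm\xi_t;\cG_t|\cG_{t-1})$, $t\geq1$, are finite, with $\limsup_T\frac1T\sum_{t=1}^TI_t\le\bar I$. Then, in the setting of Lemma \ref{lem:kkt},
\begin{equation*}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Tr(\Phi P_t)\ge\Tr(\Phi P)+2\lambda(r-\bar I).
\end{equation*}
\end{lemma}
\begin{proof}
The entropies $h(\bm\xi_t|\cG_{t-1})$ are bounded above, and are at least $h(\bm w_0)$. Thus $h(\bm\xi_t|\cG_t)=h(\bm\xi_t|\cG_{t-1})-I_t$ is finite and $P_t\succ0$. By the chain rule,
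\begin{align*}
h(\bm\xi_{t+1}|\cG_t)-h(\bm\xi_t|\cG_t)&=h(\bm w_t)-h(\bm\xi_t|\bm\xi_{t+1},\cG_t)\\&\ge r(P_t).
\end{align*}
The inequality holds because a linear correction of $\E[\bm\xi_t|\cG_t]$ using $\bm\xi_{t+1}$ has error covariance $(P_t^{-1}+A^\T W^{-1}A)^{-1}$. Summing gives $\sum_{t=1}^T r(P_t)\le\sum_{t=1}^T I_t+O(1)$. Since $P_{t+1}\preceq(P_t)_+$, we also have $\sum_{t=1}^T\Tr(\Lambda(P_t-(P_t)_+))\le\Tr(\Lambda P_1)$. Now sum (\ref{eq:lagr}) with $X=P_t$.
\end{proof}

\subsection{The digital layer}\label{ssec:digital}
Fix a feasible $P$, write $r=r(P)$ and $s=s(P)$, and fix a block length $\tau\ge1$. Block $0$ is $\{0\}$, and block $j\ge1$ is $\{(j-1)\tau+1,\dots,j\tau\}$.

Let $\bm z\sim\mathcal N(0,P)$ be shared. Decompose $\bm x_t=\bm\xi_t+\bm\chi_t$, where
\begin{align*}
\bm\xi_0&=\bm x_0+\bm z,&\bm\xi_{t+1}&=A\bm\xi_t+\bm w_t,\\
\bm\chi_0&=-\bm z,&\bm\chi_{t+1}&=A\bm\chi_t+B\bm u_t .
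\end{align*}
The decoder knows $\bm\chi_t$, and $\{\bm\xi_t\}$ does not depend on the controls. Define $C_0=(P^{-1}-(X_0+P)^{-1})^{1/2}$, and $C_t=C=(P^{-1}-P_+^{-1})^{1/2}$ for $t\ge1$. We will simulate the test channel
\begin{equation}\label{eq:test}
\bm y_t=C_t\bm x_t+\bm v_t,\qquad\bm v_t\sim\mathcal N(0,I)\text{ IID}.
\end{equation}
By ``the filter'' we mean the Kalman filter for $\bm\xi_t$ with observations $\bm y_t-C_t\bm\chi_t$. Its error covariance is $P$ at all times. For $t\ge1$, its innovation covariance $V=I+CP_+C^\T$ has determinant $e^{2r}$.

\emph{Sampling.} At the end of block $j$, the shared randomness supplies a Poisson process $\Pi_j$ of points $(y,\vartheta)$ with Lebesgue intensity. Here $y$ is a block of measurements and $\vartheta>0$. The points are enumerated by a fixed measurable rule. For a positive probability density $q$, the \emph{$q$-order} sorts the points by increasing $\vartheta/q(y)$. By the mapping theorem, the sorted ratios form a unit-rate Poisson process. The corresponding $y$'s are IID with density $q$ and are independent of the ratios.

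Let $\phi_j$ be the Gaussian density with identity covariance whose mean is the block of values $C_t\bm x_t$. The encoder selects the index $\bm i_j$ of the first point in the $\phi_j$-order. The selected $y$'s realize (\ref{eq:test}). The noise $\bm v$ in block $j$ is independent of $\{\bm\xi_t\}$ and of everything generated before $\Pi_j$.

\emph{Transmission.} Stage $j$ takes place after $\bm i_j$ is selected and before $\Pi_{j+1}$ is revealed. It consists of one use of a memoryless \emph{block channel} $\tilde p(b|a)$, specified later, with input distribution $\tilde\mu$ and output density $\tilde p(b)$. The shared randomness assigns a fresh, independent codeword with law $\tilde\mu$ to every \emph{path} $(i_0,\dots,i_j)$. The encoder sends the codeword of the true path.

\emph{Decoding.} The decoder can run the filter along any path $i$, using the actual $\bm\chi_t$. This gives a Gaussian predictive density $q_j$ for block $j$, which is determined before $\Pi_j$ is revealed. Let $\bm n_j(i)$ be the position of the point $i_j$ in the $q_j$-order. Let $\bm\ell_j(i)$ be the ratio $\tilde p(b|a)/\tilde p(b)$ at the output of stage $j$ and the codeword of $(i_0,\dots,i_j)$. After stage $k$, the decoder chooses a path $\hat{\bm i}$ that maximizes
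\begin{equation}\label{eq:metric}
\prod_{j=0}^k\bm n_j(i)^{-\theta}\bm\ell_j(i),
\end{equation}
where $\theta>1$. For $t\ge k\tau$, let $\bar{\bm x}_t(i)$ be $\bm\chi_t$ plus the filter's prediction of $\bm\xi_t$ from blocks $0,\dots,k$ of the path $i$. The true path is denoted $\bm i$.

\begin{lemma}\label{lem:digital}
Let $\sigma>0$, $\alpha=\theta\sigma\le1$, and $Z=\sum_{n\ge1}n^{-\theta}$. Let $e^{-g}=\E[(\tilde p(\bm b)/\tilde p(\bm b|\bm a))^\sigma]$, where $\bm b$ is the output for the input $\bm a\sim\tilde\mu$. Define
\begin{equation}\label{eq:Omega}
\Omega=\big[Z^\sigma(1+e^{\alpha(1+\alpha)\tau r})e^{-g}\big]^{1/(1+\sigma)},
\end{equation}
and suppose that $\Omega^{1/2}s^\tau<1$. Then for $\Phi\succeq0$ and $t=k\tau+l$ with $0\le l\le2\tau$,
\begin{equation*}
\mathbb P[\hat{\bm i}\ne\bm i]\le\sum_{d\ge1}\Omega^d+o(1),
\end{equation*}
\begin{equation*}
\E\|\bar{\bm x}_t(\hat{\bm i})-\bar{\bm x}_t(\bm i)\|_\Phi^2\le c_\sigma\sum_{d\ge1}\Omega^{d/2}G_\Phi(d\tau+l)+o(1).
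\end{equation*}
Here $c_\sigma$ depends only on $\sigma$. The $o(1)$ terms are finite and vanish as $k\to\infty$.
\end{lemma}
\begin{proof}
Fix $1\le d\le k$ and let $\mathcal J=\{k-d+1,\dots,k\}$. A \emph{competitor} is a path that first differs from $\bm i$ in block $k-d+1$. Let $\mathcal D_d$ be the event that $\hat{\bm i}$ is a competitor. Let $\bm m(i)$ be the product in (\ref{eq:metric}) restricted to $\mathcal J$. Let $\bm\nu(i)$ stack the whitened innovations of the filter along $i$ in these blocks.

On $\mathcal D_d$ we have $\bm m(\hat{\bm i})\ge\bm m(\bm i)$. Put $\rho=\sigma/(1+\sigma)$. For any $f\ge0$,
\begin{equation*}
f(\bm\nu(\hat{\bm i}))1_{\mathcal D_d}\le\bm m(\bm i)^{-\rho}\Big(\sum_i\bm m(i)f(\bm\nu(i))^{1/\rho}\Big)^\rho,
\end{equation*}
where the sum is over competitors. By H\"older's inequality, the expectation is at most
\begin{equation}\label{eq:holder}
\big(\E[\bm m(\bm i)^{-\sigma}]\big)^{1-\rho}\Big(\E\sum_i\bm m(i)f(\bm\nu(i))^{1/\rho}\Big)^\rho .
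\end{equation}

Consider the second expectation. The controls depend on the codewords of competitors, so we must integrate in time order. Label the continuations of the true prefix by their positions $(n_j)_{j\in\mathcal J}$, and fix a label. Given everything before $\Pi_j$, the $n_j$th point in the $q_j$-order has density $q_j$. Its whitened innovations are therefore standard Gaussian. If the labeled path is a competitor, its stage-$j$ codeword is independent of the transmitted one. Then $\bm\ell_j$ has mean one given everything before stage $j$. Whether the path is a competitor is decided before the first stage in $\mathcal J$. If it is not, replace its ratios $\bm\ell_j$ by one and add it to the sum. Integrating from the last block to the first, and then summing over labels, gives
\begin{equation}\label{eq:comp}
\E\sum_i\bm m(i)f(\bm\nu(i))^{1/\rho}\le Z^d\,\E[f(\bm\nu)^{1/\rho}],
\end{equation}
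with $\bm\nu$ standard Gaussian. This also holds for $d=k+1$. The case $f=1$ shows that (\ref{eq:metric}) is almost surely summable over paths, so a maximizer exists.

Next consider the true path. Suppose the selected point in block $j$ is $(\bm y,\bm e\,\phi_j(\bm y))$, where $\bm e$ is a unit exponential independent of $\bm y$. Given this point, the others form a Poisson process on a subset of the original space. Those that precede it in the $q_j$-order lie in a set of measure $\bm e\,\phi_j(\bm y)/q_j(\bm y)$. Hence, as in \cite{LA}, the mean of $\bm n_j(\bm i)$ given the past and $\bm y$ is at most $1+e^{\bm\iota_j}$, where
\begin{equation*}
\bm\iota_j=\ln\frac{\phi_j(\bm y)}{q_j(\bm y)}=\tau r+\frac12\sum_{t\in\text{block }j}(\|\bm\nu_t\|^2-\|\bm v_t\|^2).
\end{equation*}
Here the $\bm\nu_t$ are the true whitened innovations. As $\alpha\le1$, the conditional mean of $\bm n_j(\bm i)^\alpha$ is at most $1+e^{\alpha\bm\iota_j}$. The conditional mean of $\bm\ell_j(\bm i)^{-\sigma}$ is $e^{-g}$. Both statements remain true if we also condition on all of $\{\bm\xi_t,\bm v_t\}$, since the noise in later blocks is independent of everything up to the end of stage $j$. The $\bm\iota_j$ are functions of $\{\bm\xi_t,\bm v_t\}$ alone, so
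\begin{equation}\label{eq:true}
\E[\bm m(\bm i)^{-\sigma}]\le e^{-gd}\,\E\prod_{j\in\mathcal J}(1+e^{\alpha\bm\iota_j}).
\end{equation}

Fix $\mathcal J'\subseteq\mathcal J$, and stack the $\bm\nu_t$ and the $\bm v_t$ over its blocks. The two resulting vectors are standard and jointly Gaussian. Their cross-covariance is block triangular with diagonal blocks $V^{-1/2}$. Their canonical correlations therefore have product $e^{-\tau r|\mathcal J'|}$. For a standard scalar pair $(\bm\nu,\bm v)$ with correlation $\varrho>0$,
\begin{equation*}
\E e^{\alpha(\bm\nu^2-\bm v^2)/2}=(1-\alpha^2+\alpha^2\varrho^2)^{-1/2}\le\varrho^{-\alpha^2},
\end{equation*}
by the weighted arithmetic-geometric mean inequality. Hence
\begin{equation}\label{eq:mgf}
\E\exp\Big(\alpha\sum_{j\in\mathcal J'}\bm\iota_j\Big)\le e^{\alpha(1+\alpha)\tau r|\mathcal J'|}.
\end{equation}
Expand the product in (\ref{eq:true}), apply (\ref{eq:mgf}), and substitute the result and (\ref{eq:comp}) into (\ref{eq:holder}). This gives
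\begin{equation}\label{eq:f}
\E[f(\bm\nu(\hat{\bm i}))1_{\mathcal D_d}]\le\Omega^d\big(\E f(\bm\nu)^{1/\rho}\big)^\rho .
\end{equation}

In particular, $\mathbb P[\mathcal D_d]\le\Omega^d$. On $\mathcal D_d$ we have
\begin{equation*}
\Phi^{1/2}(\bar{\bm x}_t(\hat{\bm i})-\bar{\bm x}_t(\bm i))=U(\bm\nu(\hat{\bm i})-\bm\nu(\bm i))
\end{equation*}
for a deterministic matrix $U$. Each filter update has covariance $P_+-P$, so $\|U\|_{\mathrm F}^2\le G_\Phi(d\tau+l)$ by (\ref{eq:G}). By Minkowski's inequality, the $L^{1/\rho}$ and $L^2$ norms of $\|U\bm\nu\|^2$ are at most $c_\sigma\|U\|_{\mathrm F}^2$. Apply (\ref{eq:f}) to $\|U\bm\nu(\hat{\bm i})\|^2$, and the Cauchy--Schwarz inequality to $\|U\bm\nu(\bm i)\|^2 1_{\mathcal D_d}$. This gives the $d$th term of the second bound.

For $d=k+1$ the same proof applies. In block $0$, the quantity $\tau r$ becomes $\frac12\ln\det(I+P^{-1}X_0)$ and the update covariance becomes $X_0$. By (\ref{eq:growth}), this case contributes $O((\Omega^{1/2}s^\tau)^k)=o(1)$.
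\end{proof}

\subsection{The analog layer}
A weak channel calls for long blocks, and the digital layer then lags behind the plant. The analog layer supplies the missing measurements without delay. Put $c_1=8\cdot37^2$, and assume in this subsection that
\begin{equation}\label{eq:low}
0<r\le\frac1{2c_1},\qquad c_1r\le1-e^{-\cE(\mu)} .
\end{equation}
Let $\tau=\lfloor1/(2c_1r)\rfloor$, so that $1/4\le c_1\tau r\le1/2$.

A shared fair coin declares each time $t\ge1$ digital or analog. Stage $j$ uses the digital times of block $j+1$. Thus the block channel consists of $\tau$ uses of $p$, each erased with probability $1/2$, and $\tilde\mu=\mu^{\otimes\tau}$. At time $0$ the encoder sends a dummy input with law $\mu$.

At an analog time, the shared randomness supplies independent $\bm a^+,\bm a^-\sim\mu$, a frequency $\bm\omega\sim\mathcal N(0,I/r)$, and a uniform phase $\bm\varphi$. Using private randomness, the encoder sends $\bm a^\pm$ with probability
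\begin{equation*}
\tfrac12\big(1\pm\eta\cos(\bm\omega^\T C\bm x_t+\bm\varphi)\big).
\end{equation*}
This input has law $\mu$. To specify $\eta$, let $p_\pm=p(\cdot|\bm a^\pm)$, $\bar p=(p_++p_-)/2$, and $\psi=(p_+-p_-)/(p_++p_-)$, with $0/0=0$. Then
\begin{equation*}
\beta:=\E\int\psi^2\bar p\ge\tfrac12\E\int(\sqrt{p_+}-\sqrt{p_-})^2=1-e^{-\cE(\mu)} .
\end{equation*}
By (\ref{eq:low}), we may choose $\eta\in(0,1]$ with $\eta^2\beta=c_1r$.

Let $t$ lie in block $k+2$, so that stage $k$ is complete. For $k\tau<l\le t$ and a path $i$ through block $k$, define
\begin{equation*}
\bm o_l(i)=-\frac{4r}{\eta\beta}\,\psi(\bm b_l)\sin(\bm\omega^\T C\bar{\bm x}_l(i)+\bm\varphi)\,\bm\omega
\end{equation*}
if $l$ is analog, using the shared variables of time $l$. Set $\bm o_l(i)=0$ if $l$ is digital. Let $\bm\zeta_l(i)=C(\bm x_l-\bar{\bm x}_l(i))$. The controls cancel in this difference, and $\bm\zeta_l=\bm\zeta_l(\bm i)$ is Gaussian with covariance $\Gamma_l=CP^{(l-k\tau)}C^\T$. Put
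\begin{equation*}
D_l=\det(I+\Gamma_l/r)^{1/2}(I+\Gamma_l/r).
\end{equation*}
If the filter had all of $\bm y^t$, its estimate of $\bm x_t$ would be $\bar{\bm x}_t(\bm i)+\sum_lL_l(\bm\zeta_l+\bm v_l)$, for deterministic gains $L_l$ that depend on $t$. We imitate it with
\begin{equation}\label{eq:hybrid}
\hat{\bm x}_t(i)=\bar{\bm x}_t(i)+\sum_{l=k\tau+1}^tL_lD_l\bm o_l(i).
\end{equation}

\begin{lemma}\label{lem:analog}
The second moment matrix of $\bm x_t-\hat{\bm x}_t(\bm i)$ is at most $P$. Moreover, for the path $\hat{\bm i}$ decoded after stage $k$,
\begin{multline}\label{eq:analogerr}
\E\|\hat{\bm x}_t(\hat{\bm i})-\hat{\bm x}_t(\bm i)\|_\Phi^2\le2\E\|\bar{\bm x}_t(\hat{\bm i})-\bar{\bm x}_t(\bm i)\|_\Phi^2\\+24\,G_\Phi(2\tau)\,\mathbb P[\hat{\bm i}\ne\bm i].
\end{multline}
\end{lemma}
\begin{proof}
Let $\mathcal H_0$ be generated by $\{\bm\xi_t\}$ and by everything up to the selection of $\bm i_k$. Condition on $\mathcal H_0$ and on everything before time $l$.

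At an analog time the output has density $\bar p\,(1+\eta\psi\cos(\cdot))$. Average over $\bm a^\pm$, noting that $\psi$ changes sign when they are exchanged. Then $\psi(\bm b_l)$ has mean $\eta\beta\cos(\cdot)$ and second moment $\beta$. Averaging over the coin and the phase, the mean of $\bm o_l(i)$ given $\bm\omega$ is $r\bm\omega\sin(\bm\omega^\T\bm\zeta_l(i))$. Averaging finally over $\bm\omega$, we obtain
\begin{equation}\label{eq:moments}
\begin{gathered}
\E[\bm o_l(i)|\cdot]=\Psi(\bm\zeta_l(i)),\qquad\Psi(\zeta):=\zeta e^{-\|\zeta\|^2/(2r)},\\
\E[\bm o_l(i)\bm o_l(i)^\T|\cdot]=\frac{4r}{\eta^2\beta}I=\frac4{c_1}I .
\end{gathered}
\end{equation}

We have $\Tr(CPC^\T)=\Tr(I-P_+^{-1}P)\le2r$ and $s^{2\tau}\le e^{4\tau r}\le2$. By (\ref{eq:growth}), $\Tr\,\Gamma_l\le4r$, and so $\|D_l\|\le5e^2<37$. A Gaussian integral gives $D_l\E[\Psi(\bm\zeta_l)\bm\zeta_l^\T]=\Gamma_l$. Write
\begin{equation*}
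D_l\bm o_l(\bm i)=\bm\zeta_l+\bm v_l'+\bm v_l'',\qquad\bm v'_l=D_l\Psi(\bm\zeta_l)-\bm\zeta_l .
\end{equation*}
The vector $\bm v_l'$ is a function of $\bm\zeta_l$ and is uncorrelated with it. It is therefore uncorrelated with every variable that is jointly Gaussian with $\bm\zeta_l$. Also,
\begin{equation*}
\sum_l\E\|\bm v_l'\|^2\le\sum_l\E\|D_l\Psi(\bm\zeta_l)\|^2\le2\tau\cdot37^2\cdot4r\le\tfrac12 .
\end{equation*}
By (\ref{eq:moments}), the $\bm v_l''$ are martingale differences, are orthogonal to $\mathcal H_0$, and have covariance at most $I/2$. The stacked noise $(\bm v_l'+\bm v_l'')_l$ thus has covariance at most $I$. It is uncorrelated with the Gaussian vector $\bm x_t-\bar{\bm x}_t(\bm i)-\sum_lL_l\bm\zeta_l$. With $(\bm v_l)_l$ in its place the error covariance would be $P$. This proves the first claim.

Enlarge $\mathcal H_0$ to $\mathcal H$ by adding the coins, codewords, and digital outputs of block $k+1$. Both $\bm i$ and $\hat{\bm i}$ are $\mathcal H$-measurable. Of the randomness used at analog times, $\mathcal H$ reveals only coins, which at most doubles the moments in (\ref{eq:moments}). Moreover, $\|\Psi(\zeta)\|\le\sqrt r$ for every $\zeta$. For either path, split the stacked vector $(D_l\bm o_l)_l$ into its predictable and martingale parts. Its second moment matrix given $\mathcal H$ is then at most
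\begin{equation*}
2\cdot37^2(8\tau r+8/c_1)I\preceq3I .
\end{equation*}
Finally,
\begin{equation*}
\sum_l\|\Phi^{1/2}L_l\|_{\mathrm F}^2\le\E\Big\|\sum_lL_l(\bm\zeta_l+\bm v_l)\Big\|_\Phi^2\le G_\Phi(2\tau).
\end{equation*}
So for either path, the sum in (\ref{eq:hybrid}) has conditional mean square $\Phi$-norm at most $3G_\Phi(2\tau)$. The two sums agree unless $\hat{\bm i}\ne\bm i$, and (\ref{eq:analogerr}) follows.
\end{proof}

\subsection{Proofs of the coding theorems}
\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Write $\cE=\cE(\mu)$, and let $\kappa$ be large. Apply Lemma \ref{lem:kkt} with $r_0=\cE/\kappa$ and $r=2r_0$. Then
\begin{equation}\label{eq:margin2}
\gamma_0+\Tr(\Phi P)+\lambda r<\gamma .
\end{equation}
Take $\theta=2$ and $\sigma=1/2$. By (\ref{eq:Omega}),
\begin{equation}\label{eq:base}
\Omega^{1/2}e^{6\tau r}\le2e^{7\tau r-g/3}.
\end{equation}
For a single use of $p$, with output density $p(b)$, the Cauchy--Schwarz inequality gives
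\begin{equation}\label{eq:cs}
\iint\sqrt{p(b|a)p(b)}\,\mu(da)\,db\le e^{-\cE/2}.
\end{equation}

\emph{Case 1: $\cE>\sqrt\kappa$.} Use the digital layer alone, with $\tau=1$ and $\tilde p=p$. Stage $t$ takes place at time $t$, and $\hat{\bm x}_t(i)=\bar{\bm x}_t(i)$ with $k=t$. By (\ref{eq:cs}), $g\ge\cE/2$. For $\kappa\ge168$, the right side of (\ref{eq:base}) is at most $2e^{-\sqrt\kappa/12}$. Also $1/\tau\le\sqrt\kappa\,r$.

\emph{Case 2: $\cE\le\sqrt\kappa$.} Now $r\le2/\sqrt\kappa$. Since $(1-e^{-x})/x$ is decreasing, $1-e^{-\cE/2}\ge\sqrt\kappa\,r/4$. Thus (\ref{eq:low}) holds for large $\kappa$. Use both layers, and set the estimate to zero in blocks $0$ and $1$. By (\ref{eq:cs}),
\begin{equation*}
g\ge-\tau\ln\frac{1+e^{-\cE/2}}2\ge\frac{\sqrt\kappa\,\tau r}8\ge\frac{\sqrt\kappa}{32c_1}.
\end{equation*}
Also $\tau r\le1$ and $1/\tau\le4c_1r$.

In both cases the right side of (\ref{eq:base}) is at most $ce^{-\sqrt\kappa/c}$, and $1/\tau\le c\sqrt\kappa\,r$. The controller applies $\bm u_t=K\hat{\bm x}_t(\hat{\bm i})$. Define
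\begin{equation*}
\bm e_t=\bm x_t-\hat{\bm x}_t(\bm i),\qquad\bm f_t=\hat{\bm x}_t(\bm i)-\hat{\bm x}_t(\hat{\bm i}).
\end{equation*}
The actual estimation error is $\bm e_t+\bm f_t$. For $t>\tau$ we have $\E\|\bm e_t\|_\Phi^2\le\Tr(\Phi P)$. By (\ref{eq:Gbound}), $G_\Phi((d+2)\tau)\le2\lambda re^{6\tau rd}$. Lemmas \ref{lem:digital} and \ref{lem:analog} therefore give
\begin{equation}\label{eq:fsmall}
\limsup_{t\to\infty}\E\|\bm f_t\|_\Phi^2\le ce^{-\sqrt\kappa/c}\lambda r .
\end{equation}

It remains to bound the cross term. The triangle inequality is not enough, because $\Tr(\Phi P)$ can be arbitrarily large compared with $\lambda r$. Let $\cG_t$ be generated by $\bm d^t$, $\bm b^t$, and the true indices selected up to time $t$. Then $\bm f_t$, $\hat{\bm x}_t(\bm i)$, and $\bm\chi_t$ are $\cG_t$-measurable. We bound the information rate of $\{\cG_t\}$ by revealing $\bm d_t$, then any new index, and then $\bm b_t$.

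The shared randomness and the digital outputs contribute nothing. Given $\cG_{t-1}$ and $\bm d_t$, a new index $\bm i_j$ is determined by $\bm n_j=\bm n_j(\bm i)$. For $j\geq 1$, the proof of Lemma \ref{lem:digital} with $\alpha=1$ shows that $\E\bm n_j\le1+e^{2\tau r}$. Comparing with the distribution proportional to $n^{-2}$ gives
\begin{equation*}
H(\bm n_j)\le2\E\ln\bm n_j+\ln(\pi^2/6)\le4\tau r+2 .
\end{equation*}
An analog output contributes at most its mean $\chi^2$ divergence from $\bar p$, which is at most $\eta^2\beta=c_1r$. Thus Lemma \ref{lem:conv} applies with $\bar I=4r+2/\tau+c_1r\le c\sqrt\kappa\,r$.

By orthogonality,
\begin{equation*}
\E\|\E[\bm e_t|\cG_t]\|_\Phi^2=\E\|\bm e_t\|_\Phi^2-\Tr(\Phi P_t).
\end{equation*}
By Lemma \ref{lem:conv}, the upper limit of the time average of this quantity is at most $2\lambda\bar I$. Since $\E[\bm e_t^\T\Phi\bm f_t]=\E[\E[\bm e_t|\cG_t]^\T\Phi\bm f_t]$, the Cauchy--Schwarz inequality and (\ref{eq:fsmall}) give
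\begin{multline*}
\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\E\|\bm e_t+\bm f_t\|_\Phi^2\\\le\Tr(\Phi P)+c\kappa^{1/4}e^{-\sqrt\kappa/c}\lambda r .
\end{multline*}
Fix $\kappa$ so large that the last term is at most $\lambda r$. Then (\ref{eq:cost}), (\ref{eq:margin2}), and $\Theta\preceq\Phi$ give $J\le\gamma$. The estimation error is bounded in mean square because $\Phi\succ0$. So is the state, because $A+BK$ is stable.
\end{proof}

The bound on the estimation error did not use the form of $\bm u_t$, so the plant is not serving as a hidden feedback link. With $\bm u_t=0$, the proof gives the same guarantee for zero-delay transmission of a Gauss--Markov source without feedback.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $B=Q=R=W=1$ and a scalar $A$ with $\cE^*<\ln A<\rho$. Since $r(P)=\frac12\ln(A^2+1/P)$, we have $\cR(\gamma)<\rho$ for large $\gamma$.

Let $\psi$ be the element of least $L^2$ norm in the closed convex hull of the functions $\sqrt{p(\cdot|a)}$. Then $\|\psi\|^2\ge e^{-\cE^*}$, and $\langle\sqrt{p(\cdot|a)},\psi\rangle\ge\|\psi\|^2$ for all $a$. Put $q=\psi^2/\|\psi\|^2$. By H\"older's inequality,
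\begin{equation*}
\int p(\cdot|a)^{1/3}q^{2/3}\ge\Big(\int\sqrt{p(\cdot|a)q}\Big)^{4/3}\ge e^{-2\cE^*/3}.
\end{equation*}

Condition on $\bm x_0$, $\bm b_0$, $\bm w_1,\bm w_2,\dots$, and all shared and private randomness. These are independent of $\bm w_0$. Then $\bm x_{t+1}=A^t(\bm w_0-\hat w)$, where $\hat w$ is a function of $(\bm b_1,\dots,\bm b_t)$. Let $p_w$ be the density of these outputs given $\bm w_0=w$. Integrating from the last output to the first gives $\int p_w^{1/3}(q^{\otimes t})^{2/3}\ge e^{-2t\cE^*/3}$, with or without feedback.

Let $\phi$ be the standard Gaussian density, and put $\Delta=A^{-2t}+(w-\hat w)^2$. By H\"older's inequality again,
\begin{multline*}
\phi(1)^{1/3}e^{-2t\cE^*/3}\le\int_0^1\!\!\int(\phi\,p_w)^{1/3}(q^{\otimes t})^{2/3}\,db\,dw\\
\le(\E\Delta)^{1/3}\Big(\sup_{\hat w}\int_0^1\Delta^{-1/2}dw\Big)^{2/3}.
\end{multline*}
The last integral is $O(t)$. Hence $1+\E\bm x_{t+1}^2=A^{2t}\E\Delta$ is at least a positive constant times $t^{-2}e^{2t(\ln A-\cE^*)}$, and $J=\infty$.
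\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\mu$ be the average of a capacity-achieving distribution and the uniform distribution. By concavity, $I(\mu)\ge\mathcal C/2$. Also $p(b|a)\le2q\,p(b)$. If two densities satisfy $f_1\le vf_2$, their relative entropy is at most $(2+\ln v)\int(\sqrt{f_1}-\sqrt{f_2})^2$ \cite{YB}. Convexity of the squared Hellinger distance now gives
\begin{equation*}
I(\mu)\le2(2+\ln2q)(1-e^{-\cE(\mu)})\le2(2+\ln2q)\cE(\mu).
\end{equation*}
For a Gaussian channel, use the water-filling input, with signal-to-noise ratios $\varsigma_i$. Then $\cE(\mu)=\frac12\sum_i\ln(1+\varsigma_i/2)\ge\mathcal C/2$. In both cases, apply Theorem \ref{thm:main}(a), with product inputs if there are several uses per step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shannon}]
Use the digital layer alone as in Case 1, with $\tau=1$ and with $n$ uses of $p$ as the block channel. Then $g=ng_1(\sigma)$, where $g_1(\sigma)/\sigma$ is the R\'enyi divergence of order $1-\sigma$ between the input-output law and the product of its marginals. This tends to $I(\mu)$ as $\sigma\downarrow0$. We can therefore fix $\theta>1$ and $\sigma>0$ such that $\alpha\le1$ and
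\begin{equation*}
g_1(\sigma)>\alpha(1+\alpha)(1-\epsilon)I(\mu).
\end{equation*}
By (\ref{eq:Omega}), there is a $\delta>0$ such that $\Omega^{1/2}\le e^{-4\delta n}$ for all large $n$. By (\ref{eq:growth}), $G_\Theta(d)\le e^{\delta nd}\Tr(\Theta P)$. With $\bm e_t$ and $\bm f_t$ as above, Lemma \ref{lem:digital} gives
\begin{equation*}
\limsup_{t\to\infty}\E\|\bm f_t\|_\Theta^2\le2c_\sigma e^{-3\delta n}\Tr(\Theta P)
\end{equation*}
for large $n$. Since $\E\|\bm e_t\|_\Theta^2=\Tr(\Theta P)$, the triangle inequality and (\ref{eq:cost}) finish the proof.
\end{proof}

\subsection{Prefix-free coding over a noiseless channel}
In the noiseless setting of \cite{CTH}, a much smaller constant is available. The strict prefix constraint of \cite{CTH} requires the set of possible packets at each time to be prefix-free. The relaxed constraint requires this only given $(\bm a^{t-1},\bm d^t,\bm u^{t-1})$. Under either one, the packet may be empty if it is the only possibility.

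Let $\cL_2(\gamma)$ be the infimum of the time-average expected length, in bits, over codecs with shared randomness that meet the relaxed constraint and have $J\le\gamma$. Let $\cL_1(\gamma)$ be the infimum over deterministic codecs whose packet lengths are fixed in advance. Such codecs meet the strict constraint.

\begin{theorem}\label{thm:prefix}
For every plant and every $\gamma>\gamma_0$,
\begin{equation}\label{eq:prefix}
\cR(\gamma)/\ln2\le\cL_2(\gamma)\le\cL_1(\gamma)\le4\,\cR(\gamma).
\end{equation}
The constant $4$ cannot be replaced by a number below $\pi$, even for $\cL_2$.
\end{theorem}
\begin{proof}
The first inequality is the result of \cite{CTH}, and the second is immediate.

For the third, let $\bm z$ be a centered log-concave scalar. Given the sign of $\bm z$, the survival function $\bar F$ of $|\bm z|$ is log-concave with $\bar F(0)=1$. Hence $\bar F(x+y)\le\bar F(x)\bar F(y)$. Integrating over $x,y\ge0$ gives the classical inequality
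\begin{equation*}
\E[\bm z^2|\,\mathrm{sign}\,\bm z]\le2(\E[\bm z|\,\mathrm{sign}\,\bm z])^2.
\end{equation*}
Revealing the sign thus removes at least half of the variance, on average.

Apply Lemma \ref{lem:kkt} with any $r_0=r>\cR(\gamma)$, and use its coordinates. Every transmitted bit reports whether one coordinate of $\bm x_t$ exceeds its conditional mean given all earlier bits. The controller uses the conditional mean as $\hat{\bm x}_t$. Given the bits, $(\bm x_0,\bm w^{t-1})$ is a Gaussian vector restricted to a convex set, so each coordinate of $\bm x_t$ is log-concave. Each bit therefore reduces the mean square error of its coordinate by at least half, and it increases that of no other coordinate.

Let $X_t$ and $P_t$ be the unconditional error covariances before and after the packet at time $t$. For each $i$ with $s_i>1$, write $1/s_i=2^{-k_i}(1-f_i/2)$, where $k_i\ge0$ is an integer and $f_i\in[0,1)$. Then $k_i+f_i\le2\ln s_i$, so $\sum_i(k_i+f_i)\le4r$. Spend $k_i+e_{t,i}$ bits on coordinate $i$ at time $t$, where $q_{0,i}=0$ and
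\begin{equation*}
e_{t,i}=1_{\{(X_t)_{ii}\ge q_{t,i}\}},\quad q_{t+1,i}=q_{t,i}+\epsilon(e_{t,i}-f_i).
\end{equation*}
This schedule is deterministic. We have
\begin{gather*}
(P_t)_{ii}\le(X_t)_{ii}/s_i-2^{-k_i-1}(e_{t,i}-f_i)(X_t)_{ii},\\
(e_{t,i}-f_i)(X_t)_{ii}\ge(e_{t,i}-f_i)q_{t,i}\ge\frac{q_{t+1,i}^2-q_{t,i}^2}{2\epsilon}-\frac\epsilon2 .
\end{gather*}
The remaining coordinates satisfy $(P_t)_{ii}\le(X_t)_{ii}$. By (\ref{eq:MN}), $\Tr(MP_t)=\Tr(\Phi P_t)+\Tr(N(X_{t+1}-W))$. Since $\Tr(NP_+)=\Tr(MP)$, (\ref{eq:MN}) also gives $\Tr(NW)=\Tr(\Phi P)$. Weight the coordinate bounds by $M_{ii}$ and sum over $i$ and $t$. With $\lambda_i=2^{-k_i-2}\lambda$, we obtain
\begin{multline*}
\sum_{t=0}^T\Tr(\Phi P_t)+\sum_i\frac{\lambda_iq_{T+1,i}^2}\epsilon\\\le\Tr(NX_0)+(T+1)\Big(\Tr(\Phi P)+\epsilon\sum_i\lambda_i\Big).
\end{multline*}
For small $\epsilon>0$, (\ref{eq:cost}) and (\ref{eq:margin}) give $J\le\gamma$. The same display shows that $q_{T,i}=O(\sqrt T)$, so the time average of $e_{t,i}$ tends to $f_i$. The bitrate is at most $4r$, and (\ref{eq:prefix}) follows on letting $r\downarrow\cR(\gamma)$.

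For the last claim, take
\begin{equation*}
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}0&0\\0&1\end{bmatrix},
\end{equation*}
with $W=I$ and $R=1$. Then $\gamma_0=3/2$ and $\Theta=\mathrm{diag}(1/2,0)$. Let $\gamma=2-\delta/2$ with $0<\delta<1$. The feasible choice $P=\mathrm{diag}(1-\delta,2-\delta)$ shows that $\cR(\gamma)\le-\frac12\ln(1-\delta)$.

For $t\ge1$, the first state coordinate $\bm z_t$ is standard Gaussian and independent of $(\bm a^{t-1},\bm d^t,\bm u^{t-1})$. The expected stage cost is $\frac32+\frac12\E(\bm z_t+2\bm u_t)^2$. Hence $J\le\gamma$ requires the packets to remove, on average, at least $\delta$ of the variance of $\bm z_t$. Condition on $(\bm a^{t-1},\bm d^t,\bm u^{t-1})$, and let $\ell$ be the mean packet length. We claim that the packet removes at most $2\ell/\pi$.

A single possible packet removes nothing. Otherwise $\ell\ge1$, and two possible packets remove at most $2/\pi$ \cite{Max}. By the Gaussian rate-distortion bound, a packet with entropy $x$ bits removes at most $1-4^{-x}$. This settles the case $\ell\ge3/2$, where $1-4^{-\ell}\le2\ell/\pi$.

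In the remaining case there are at least three packets, and $\ell=1+y$ with $y<1/2$. Exactly one packet has length one, and its probability is at least $1-y$. The first bit has entropy at most $h_2(y)$, the binary entropy in bits. The rest of the packet has conditional entropy at most $y$ bits. The function $1-4^{-y-h_2(y)}$ is concave, and its tangent at $y=0.3$ gives
\begin{equation*}
1-4^{-y-h_2(y)}\le0.63+0.6y\le2(1+y)/\pi .
\end{equation*}
This proves the claim. Thus $\cL_2(\gamma)\ge\pi\delta/2$, and we let $\delta\downarrow0$.
\end{proof}

\section{Conclusion}
With shared randomness, the DI bound decides up to an absolute factor whether a binary-input or Gaussian channel supports a given LQG cost. For general memoryless channels, the cutoff rate is the best figure of merit that works for all plants, again up to an absolute factor. Over noiseless channels, the bound has the right order at every rate, even under the strict prefix constraint and without dither.

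We have not determined the best constants. The proof of Theorem \ref{thm:main} gives a very large $\kappa$, which we did not optimize. Its codes use unbounded memory and shared randomness, and we make no claim about their complexity. In Theorem \ref{thm:prefix} the best constant lies between $\pi$ and $4$. Finding these constants, and obtaining the same guarantees with efficient deterministic codes over noisy channels, remain open.

\end{document}
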